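# Motion planning without sensing: one plan for all placements of the obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *motion planning problem* on a graph, a marked pebble must reach a target vertex among unlabeled movable obstacles. We ask whether one plan can do this for all placements of the obstacles, when moves are addressed to edges, blocked moves have no effect, and only the start of the marked pebble is known. Let the graph be connected with $n$ vertices, and let at least $h\ge c$ vertices be empty, where $c\geq 2$ is the classical corridor bound that makes every fully observed instance solvable. We prove that such a *blind* plan always exists, except possibly when the graph is a spider and the pebble starts at its center. In that case a blind plan exists if and only if $h\ge\sigma+2$, where $\sigma$ is the total length of all legs but the two longest. Our plans exceed the worst fully observed optimum by $O(nc)$ moves. On trees their length is $O(nc)$, which is optimal in the worst case.

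## 1. Introduction

In pebble motion, the sequential form of Multi-Agent Path Finding, pebbles stand on distinct vertices of a graph and slide, one at a time, to adjacent empty vertices, called *holes*. For graphs other than cycles, and at least two holes, Kornhauser and coauthors (1984) showed that all instances are solvable exactly when there are at least $c$ holes, where $c$ is determined by the longest corridor. Then $O(n^3)$ moves suffice on $n$ vertices. For $k$ pebbles on a tree, Ardizzoni and coauthors (2024) obtained $O(knc+n^2)$ moves, and Nakamigawa and Sakuma (2025) improved this to $O(kn+k^2\log(1+\min\{k,c\}))$.

Our subject is the *motion planning problem*, where one pebble is marked and the others are obstacles. Optimal solutions on trees can be computed in polynomial time (Papadimitriou et al., 1994; Auletta & Persiano, 2001). The CATERPILLAR algorithm of Ardizzoni and coauthors finds solutions on trees with $O(nc)$ moves.

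All these algorithms receive the positions of the obstacles as input, but CATERPILLAR makes little use of them. Its moves name edges rather than pebbles. It inspects the configuration only to collect holes, and in particular to decide whether enough of them lie ahead of the marked pebble. *Is this inspection necessary?* If not, a conveyor system without sensors could retrieve a given load by following a fixed timetable, wherever the other loads are.

Planning without observations is known as sensorless or conformant planning (Erdmann & Mason, 1988; Smith & Weld, 1998). The closest work concerns a blind robot among fixed walls (David & Tiba, 2018; Timperi et al., 2024), and we adopt its convention that a blocked move does nothing. Unknown movable obstacles are treated by Zhang and coauthors (2026), but with sensing. We know of no earlier study of our question. In a maze, every move can later be corrected. Here one move can make the marked pebble indistinguishable from an obstacle forever.

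We use three ideas from other areas. The first is to regard a move as a comparator (Knuth, 1998; for sorting networks on graphs, see Banerjee et al., 2016). The second is to run a reversible computation, use its result, and undo it (Bennett, 1973). The third is to express logical conditions by products of conditional permutations (Barrington, 1989).

**Statement of contribution.** In the first two results, the graph is connected, the start is known and differs from the target, and at least $h\ge c$ holes are guaranteed. The number of obstacles is otherwise unknown.

1. In Section 4, we find the exact threshold when the marked pebble starts at the center of a spider. For $d\ge3$ legs of length $\lambda$, a blind plan needs $h\ge(d-2)\lambda+2$, although $c=\lambda+1$. In particular, from the center of a star, one hidden obstacle defeats every plan.

2. In Section 5, we prove that this is the only exception. For every other graph and start, a blind plan exists with no additional hole. It exceeds the worst fully observed optimum by $O(nc)$ moves. On trees, a single plan thus attains the CATERPILLAR bound for all placements at once.

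3. In Section 6, we show that the result does not extend to arbitrarily many marked pebbles. On bipartite graphs, one hidden obstacle can create a parity obstruction even when about half of the vertices are empty.

## 2. Problem Definition

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices. A *configuration* gives each vertex a *content*: a hole, an obstacle, or the marked pebble, which occurs exactly once. Obstacles are indistinguishable. The *state* of a vertex is *empty* if it holds a hole, and *occupied* otherwise.

For an edge $uv$, the *move* $u\to v$ exchanges the contents of $u$ and $v$ if $v$ is empty, and otherwise does nothing. A *plan* is a sequence of moves. Its length counts all of them, blocked or not. We write $\mathcal Af$ for the result of applying the plan $f$ to the configuration $\mathcal A$.

**Definition 2.1 (Blind motion planning problem).** Given distinct vertices $r,t$ and an integer $h\le n-1$, find a plan $f$ with the following property. For every configuration $\mathcal A$ with the marked pebble on $r$ and at least $h$ holes, the marked pebble is on $t$ in $\mathcal Af$. We call $f$ a *blind plan*.

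**Observation 2.2.** If two configurations have the same occupied vertices, a plan permutes their contents in the same way. So if their marked pebbles are on different vertices, they remain on different vertices.

### 2.1 Notation

The components $B_1,\dots,B_d$ of $G-r$ are the *branches*, and $a_i$ is the number of holes in $B_i$. A branch is a *leg* if together with $r$ it induces a path with endpoint $r$. Otherwise it is *forked*. If $d\ge3$ and all branches are legs, $G$ is a *spider with center $r$*.

Each forked branch has a *fork*. This is a path $r=v_0,v_1,\dots,v_\ell$ into the branch, together with two further neighbors $x,y$ of $v_\ell$ in the branch. If $r$ has two neighbors in the branch, we take $\ell=0$. Otherwise we follow vertices of degree two up to the first vertex $v_\ell$ of larger degree. Define

$$\kappa_i=\begin{cases}|B_i|&\text{if $B_i$ is a leg},\\ \ell+1&\text{if $B_i$ is forked.}\end{cases}$$

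A forked branch has more than $\kappa_i$ vertices.

We fix a neighbor $z_i\in B_i$ of $r$, taking $z_i=x$ for a fork with $\ell=0$. If $|B_i|\ge2$, we also fix a neighbor $z_i'\in B_i$ of $z_i$.

### 2.2 Assumptions

An *isthmus* is a path whose vertices are cut vertices, whose edges are bridges, and whose internal vertices have degree two. Let $c$ be one plus the largest number of vertices in an isthmus, or $c=2$ if there is none. On trees this is the parameter $c$ of Ardizzoni and coauthors. We assume

$$h\ge c.\tag{1}$$

Let $L(G)$ be the largest optimal length of a fully observed motion planning instance on $G$ with $c$ holes. We use two known results.

- If $G$ is not a cycle and there are at least $c$ holes, any two arrangements of labeled pebbles are joined by $O(n^3)$ moves (Kornhauser et al., 1984; see also Theorem A in Nakamigawa & Sakuma, 2025). Hence $L(G)=O(n^3)$. On a cycle this bound follows by rotating the pebbles.
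- On a tree, $L(G)=O(nc)$ (Ardizzoni et al., 2024, Section 4).

If $d\ge2$, each branch determines an isthmus with $\kappa_i$ vertices starting at $r$. If $d=2$, the union of these two is again an isthmus. Therefore

$$\kappa_i\le c-1\quad(d\ge2),\qquad\qquad \kappa_1+\kappa_2\le c\quad(d=2).\tag{2}$$

A *scenario* is an initial configuration as in Definition 2.1 with at least one obstacle. A property holds *surely* if it holds in every scenario after the moves prescribed so far. A plan *anchors* if, after it, the marked pebble is surely on one fixed vertex and $c$ fixed vertices are surely empty.

**Proposition 2.3.** *If a plan $g$ anchors, there is a blind plan of length at most $|g|+L(G)+n$.*

*Proof.* After $g$, apply an optimal solution for the configuration whose only holes are the $c$ fixed ones. By induction, every hole of that reference run is a hole of the actual run. So no move is blocked, and the marked pebble reaches $t$ in every scenario.

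It remains to cover the configuration without obstacles. Root a spanning tree at $t$, and append one move from each other vertex to its parent, in order of decreasing depth. These moves take a lone pebble to $t$, and never remove a pebble from $t$. ∎

### 2.3 Basic plans

The *reverse* $f^{-1}$ of a plan is obtained by reversing the order and the direction of its moves. The *walk* along a path $u_1,\dots,u_m$ is the plan $(u_1\to u_2)\cdots(u_{m-1}\to u_m)$.

A plan $f$ is *driven by* a set $D\subseteq V$ if, starting with pebbles exactly on $D$, each of its moves displaces a pebble. If these pebbles end on $D'$, then $f^{-1}$ is driven by $D'$.

**Proposition 2.4.** *Let $f$ be driven by $D$, and let all vertices of $D$ be occupied in $\mathcal A$. Then each move of $f$ exchanges the states of its endpoints, $D'$ is occupied in $\mathcal Af$, and $\mathcal Aff^{-1}=\mathcal A$.*

*Proof.* Suppose that $u$ is occupied. If $v$ is empty, $u\to v$ moves a pebble and $v\to u$ returns it. If $v$ is occupied, both moves are blocked. In either case $u\to v$ exchanges the two states and is undone by $v\to u$. By induction, every vertex occupied in the run from $D$ is occupied in the run from $\mathcal A$, so this applies to each move. ∎

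If $r$ is empty and $u,v$ are distinct neighbors of $r$, the *jump*

$$u\Rightarrow v\;:=\;(u\to r)(r\to v)(r\to u)$$

acts like a move along an edge $uv$, and leaves $r$ empty.

Let $u,v,w$ be neighbors of $r$ in different branches, and let $v'\ne r$ be a neighbor of $v$. Let $Q$ consist of the jumps $(u\Rightarrow w)(w\Rightarrow v)(v\Rightarrow u)$ performed twice. Let $\bar Q$ be obtained by reversing the order and direction of these six jumps. Define

$$\mathrm{Repair}(u,v,v',w)=Q\,(v\to v')\,\bar Q .$$

**Proposition 2.5.** *Suppose that $r$ is empty and $u$ is occupied.*

1. *If $v$ is empty or $v'$ is occupied, Repair changes nothing.*
2. *If the marked pebble is on $v$, and $v',w$ are empty, Repair ends with the marked pebble on $u$ and with $r,v,w$ empty.*

*Proof.* Regard jumps as moves on the triangle $uvw$. Then $Q$ is driven by $\{u\}$. Each half of $Q$ exchanges the states of $v$ and $w$, so $Q$ preserves all states. In case 1, the move $v\to v'$ has no effect, and $\bar Q$ undoes $Q$.

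In case 2, only the first, third and fifth jumps of $Q$ succeed, and they exchange the pebbles on $u$ and $v$. The obstacle then leaves for $v'$. Finally, $\bar Q$ takes the marked pebble twice around the triangle and back to $u$. ∎

## 3. Blind gather holes problem

Let $H$ be a connected subgraph that does not contain the marked pebble. A set $U\subseteq V(H)$ is *settled* if all its vertices are empty, or if $H$ has no hole outside $U$.

Fix $U$ and $w\in V(H)\setminus U$. The *hole tour* to $w$ follows a depth-first traversal of a spanning tree of $H$ rooted at $w$. On the edge from a parent $p$ to a child $q$, it makes the following moves:

- if $q\in U$, then $p\to q$ on the way down and $q\to p$ on the way up;
- if $q\notin U$, then $q\to p$ on the way down and $p\to q$ on the way up.

The *obstacle tour* interchanges the two moves in the second case. When $U$ is not specified, we take $U=\emptyset$.

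**Proposition 3.1.** *If $U$ is settled, both tours leave the states on $U$ unchanged. The hole tour ends with $w$ empty if $H$ has a hole outside $U$. The obstacle tour ends with $w$ occupied if $H$ has an obstacle outside $U$.*

*Proof.* Give the contents of $H$ distinct ranks, so that holes precede obstacles and the contents of $U$ precede all others. This is possible because $U$ is settled. Let $u\to v$ put the smaller of the two ranks on $u$. This agrees with its effect on states.

Call the ranks initially on $U$ *old*. During the hole tour, the current vertex holds the least rank met so far that is not old. Indeed, for $q\notin U$ both moves carry the smaller rank along the traversal. For $q\in U$, the first move sets the old rank aside on $p$, where it is not touched until the second move returns it to $q$. In the same way, the obstacle tour carries the greatest rank. ∎

After the hole tour, $U\cup\{w\}$ is settled. Starting from $U=\emptyset$, successive hole tours therefore give a plan $\mathrm{Gather}(H;w_1,\dots,w_q)$, of length at most $2q|V(H)|$, after which

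$$w_i\text{ is empty}\iff H\text{ contains at least $i$ holes.}$$

To *sort* the branch $B_i$ means to apply $\mathrm{Gather}(B_i;z_i,z_i')$, omitting $z_i'$ if $|B_i|=1$.

### 3.1 Importing an obstacle

Let the marked pebble be on $r$, let $B_i$ be forked, and let $Z$ be a set of neighbors of $r$ outside $B_i$. Let $f$ be the walk along the fork from $r$ to $x$, followed by the walk from $y$ to $r$. The plan $\mathrm{Import}(B_i,Z)$ is the following.

1. Apply $\mathrm{Gather}(B_i;v_1,\dots,v_\ell,x,y)$.
2. Apply $f$, then $z\to r$ for each $z\in Z$, and then $f^{-1}$.

**Proposition 3.2.** *Import returns the marked pebble to $r$. If $a_i>\kappa_i$ and $Z$ contains an obstacle, it transfers one obstacle from $Z$ to $B_i$. It makes no other change outside $B_i$. Its length is $O(\kappa_i|B_i|+|Z|)$. A repetition costs only $O(|B_i|+|Z|)$ if $B_i$ has not been touched in between.*

*Proof.* If $a_i\le\kappa_i$, then $y$ is occupied after Step 1. The plan $f$ is driven by $\{r,y\}$ and ends with $r$ occupied. The moves $z\to r$ are therefore blocked, and $f^{-1}$ undoes $f$.

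If $a_i>\kappa_i$, the marked pebble is alone on the fork, and $f$ puts it on $x$. An obstacle from $Z$, if there is one, enters $r$. Then $f^{-1}$ takes it to $y$ and returns the marked pebble.

In both cases $\{v_1,\dots,v_\ell,x\}$ remains settled. A repetition thus needs only the last tour of Step 1. ∎

### 3.2 From one sure hole to $c$ sure holes

**Proposition 3.3.** *In each of the following situations, $O(nc)$ further moves anchor.*

1. *The marked pebble is surely on a vertex $v$ of degree at least three, and two fixed neighbors of $v$ are surely empty.*
2. *The marked pebble is surely on $r$, the degree of $r$ is at least three, $d\ge2$, and a fixed branch $B_i$ surely contains a hole.*

*Proof.* For part 1, let $p_1,p_2$ be the empty neighbors, and let $p_3$ be a third neighbor. Contract $Z=\{v,p_1,p_2,p_3\}$ to one vertex, whose content is that of $p_3$. The contracted graph is connected, has at least $c-2$ holes, and has no marked pebble.

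Each of its moves can be simulated in $O(1)$ moves. Indeed, $(v\to p_1)(p_3\to v)$ brings the content of $p_3$ to $v$, and $v\to p_2$ then brings it to $p_2$. The vertex $p_1$ is reached symmetrically. None of these moves can be blocked. After the required move between $Z$ and its complement, we retrace them, again without blocking. Now gather $c-2$ holes in the contracted graph.

For part 2, choose $j\ne i$. If $B_i$ is forked, apply $\mathrm{Import}(B_i,\{z_j\})$. The branch $B_i$ still has a hole, since $\kappa_i\ge1$. There is also a hole outside $B_i$: either $a_i$ was at most $\kappa_i<c$, or $z_j$ is now empty. Apply

$$\mathrm{Gather}(B_i;z_i)\ \ (r\to z_i)\ \ \mathrm{Gather}(G-B_i;r,z_j)\ \ (z_i\to r).$$

The marked pebble is now on $r$, and $z_i,z_j$ are empty, so part 1 applies. ∎

## 4. Blind motion planning on spiders

Let $G$ be a spider with center $r$. Number the legs so that their sizes satisfy $\lambda_1\ge\dots\ge\lambda_d$, and put

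$$\sigma=\lambda_3+\dots+\lambda_d .$$

Suppose first that $h\ge\sigma+2$. In a scenario with $a_1=0$ we have $a_2\ge2$. Since $a_2\le\lambda_2<c$, one of $B_3,\dots,B_d$ then has a hole as well. If $\lambda_2=1$, no such scenario exists, and Proposition 3.3 applies to $B_1$ at once. Otherwise we proceed as follows.

*Spider procedure*

1. Sort every leg, and apply $(r\to z_1)(r\to z_2)$.
2. Apply $z_3\Rightarrow z_j$ for $j=4,\dots,d$.
3. Apply $\mathrm{Repair}(z_1,z_2,z_2',z_3)$, and then $z_1\to r$.

**Proposition 4.1.** *If $h\ge\max\{c,\sigma+2\}$, a plan of length $O(nc)$ anchors.*

*Proof.* After Step 1, $r$ is empty and $z_1$ is occupied. If initially $a_1\ge1$, the marked pebble is on $z_1$ and $B_2$ is still sorted. So Repair changes nothing.

If initially $a_1=0$, the marked pebble is on $z_2$ and $z_2'$ is empty. Step 2 empties $z_3$, and Repair brings the marked pebble to $z_1$.

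In both cases the procedure ends with the marked pebble on $r$ and with $z_1$ empty. Proposition 3.3 completes the plan. ∎

The bound $\sigma+2$ cannot be lowered, whatever the length of the plan.

**Proposition 4.2.** *If $h\le\sigma+1$, there is no blind plan from the center to any other vertex.*

*Proof.* For each integer vector $a$ with $0\le a_i\le\lambda_i$ and $\sum a_i\ge h$, consider the initial configuration whose holes are the first $a_i$ vertices of each leg $B_i$. We follow all these runs together.

Put a symbol $*$ on $r$, and a symbol $(i,p)$ on the $p$-th vertex of $B_i$. In run $a$, the vertex carrying $*$ is occupied, and the vertex carrying $(i,p)$ is empty exactly when $p\le a_i$.

Call a move *mixing* if its endpoints carry symbols of two different legs. For any other move $u\to v$, one of the two symbols is empty whenever the other is. Putting that symbol on $u$, and the other on $v$, keeps the description valid for all $a$.

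Until the first mixing move, the following statement holds for some $i$:

> The path $B_i\cup\{r\}$ carries $*$ and the symbols of leg $i$, and each other leg carries its own symbols. In every run, the marked pebble is the pebble of $B_i\cup\{r\}$ nearest to $r$.

Indeed, moves inside this path or inside another leg preserve the statement. A non-mixing move on an edge $rz_j$ with $j\ne i$ requires $*$ to be on $r$. The marked pebble is then on $r$, so the statement also holds for $j$.

Suppose that the plan has no mixing move. Let $t\in B_j$, and take $a_j=0$ and $a_m=\lambda_m$ for $m\ne j$. This run has at least $\sigma+1\geq h$ holes. Whenever the statement holds for $j$, the path $B_j\cup\{r\}$ is full and the marked pebble is on $r$. So the marked pebble never enters $B_j$.

Otherwise, the first mixing move is on an edge $rz_j$, where $r$ carries some $(i,p)$ and $z_j$ carries some $(j,q)$, with $i\neq j$. Consider the runs

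$$(a_i,a_j)=(p,q-1)\qquad\text{and}\qquad(a_i,a_j)=(p-1,q),$$

with $a_m=\lambda_m$ for all other $m$. Both have at least $\sigma+1\ge h$ holes. Before the move, their states differ only on $r$ and $z_j$. In the first run, $r$ is empty, $z_j$ is occupied, and the marked pebble is in $B_i$. In the second, $z_j$ is empty and the marked pebble is on $r$.

After the move, in either direction, the two runs have the same occupied vertices. The marked pebble is in $B_i$ in one and in $\{r,z_j\}$ in the other. By Observation 2.2, the plan fails in one of them. ∎

**Remark 4.3.** If $\lambda_1+\lambda_2-1\le h\le\sigma+1$, no plan works even when the number of holes is known to be exactly $h$. In the last case of the proof, give the other legs $h-p-q+1\in[0,\sigma]$ holes in total. In the first case, place exactly $h$ holes outside $B_j$.

## 5. Blind motion planning on graphs

Assume now that $G$ is not a spider with center $r$. There are two cases.

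**Case A.** *There are at most two branches.*

If $d=1$, gathering $c$ holes in $B_1$ anchors. If $d=2$ and both branches are legs, then (2) gives $h=n-1$, so there are no scenarios. We may therefore suppose that $d=2$ and that $B_1$ is forked.

*Procedure A*

1. If $B_2$ is forked, repeat the following $\kappa_1$ times: apply the obstacle tour of $B_1$ to $z_1$, and then $\mathrm{Import}(B_2,\{z_1\})$.
2. On the fork of $B_1$, apply $\mathrm{Gather}(B_1;v_1,\dots,v_\ell,x)$, and then the walk from $r$ to $v_\ell$.

**Proposition 5.1.** *In Case A, a plan of length $O(nc)$ anchors.*

*Proof.* If $a_1<\kappa_1$, then $a_2>\kappa_2$ by (1) and (2). In that case $B_2$ is forked and $B_1$ contains an obstacle, so an iteration of Step 1 increases $a_1$. No iteration decreases $a_1$. Hence $a_1\ge\kappa_1$ surely after Step 1, which has length $O(nc)$ by Proposition 3.2.

If $\ell\ge1$, Step 2 leaves the marked pebble on $v_\ell$ with $v_{\ell-1}$ and $x$ empty, and Proposition 3.3(1) applies. If $\ell=0$, then $r$ has degree at least three, and Proposition 3.3(2) applies. ∎

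**Case B.** *There are at least three branches, and $B_1$ is forked.*

By Proposition 3.3, it suffices to get a hole surely into $B_2$, with the marked pebble on $r$. The hole must cross $r$, and this displaces the marked pebble in some scenarios only. We first use the fork to place an obstacle surely on $z_1$. With two surely occupied vertices, we can move the marked pebble aside reversibly, let the hole cross, and move it back. This succeeds except in one family of scenarios, which we repair afterwards.

### 5.1 A second sure pebble

*Procedure B1*

1. For each forked $B_i$ with $i\ge2$, apply $\mathrm{Import}(B_i,\{z_1\})$.
2. For each $i\ge2$, apply the obstacle tour of $B_i$ to $z_i$.
3. Apply $\mathrm{Import}(B_1,\{z_2,\dots,z_d\})$.

**Proposition 5.2.** *After Procedure B1, surely the marked pebble is on $r$, at least two branches contain holes, and $B_1$ contains an obstacle.*

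*Proof.* If all holes start in one branch, that branch is forked by (2), and its Import creates a hole in another branch. No Import removes the last hole of a branch. This proves the claim about holes.

If $B_1$ has no obstacle before Step 3, then $a_1>\kappa_1$. Moreover, one of $z_2,\dots,z_d$ holds an obstacle, because every scenario has one. Step 3 imports it. ∎

Until the end of Case B, $a_i$ denotes the number of holes in $B_i$ at this moment. A scenario is *high* if $a_1\ge\kappa_1$, and *low* otherwise. The set

$$S=\{j\ge2: a_j\ge1\}$$

is nonempty.

From the fork of $B_1$ we define a set $U\subseteq B_1\setminus\{z_1\}$ of size $\kappa_1$, and a plan $\Phi$ inside $B_1\cup\{r\}$.

- If $\ell\ge1$, let $U=\{v_2,\dots,v_\ell,x,y\}$. The plan $\Phi$ consists of four walks along the fork: from $z_1$ to $x$, from $r$ to $y$, from $x$ to $r$, and from $y$ to $z_1$.
- If $\ell=0$, take a path $z_1=u_1,u_2,\dots,u_m=y$ in $B_1$, and let $U=\{u_2\}$. The plan $\Phi$ is the walk along this path, followed by $(r\to z_1)(y\to r)$.

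In both cases $\Phi$ is driven by $\{r,z_1\}$ and ends on the same set.

*Preparation.* Sort $B_2,\dots,B_d$. In $B_1$, gather holes on $U$, and then apply the obstacle tour to $z_1$ with the settled set $U$.

Now $r$ and $z_1$ are surely occupied. For $j\ge2$, the vertex $z_j$ is empty exactly when $j\in S$. In high scenarios, all vertices of $U$ are empty.

**Proposition 5.3.** *If $B_1$ is prepared and the marked pebble is on $r$, then after $\Phi$ it is on $z_1$ in high scenarios and on $r$ in low scenarios.*

*Proof.* Consider a high scenario. If $\ell\ge1$, the four walks exchange the two pebbles on the fork. If $\ell=0$, the first move empties $z_1$, and the marked pebble later enters it.

Consider a low scenario. If $\ell=0$, then $B_1$ is full and nothing moves. If $\ell\ge1$, then $v_0,\dots,v_{i-1}$ are empty whenever the marked pebble is on $v_i$. To enter $x$ or $y$ it would need $\ell+1$ holes, and there are at most $\ell$. So it stays on the path, with only holes behind it. Since $r$ ends occupied, the marked pebble ends on $r$. ∎

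### 5.2 Moving the marked pebble aside

We attach movable labels to the vertices $z_1,\dots,z_d$. In the *standard labeling*, $z_1$ has label $*$, and $z_j$ has label $j$ for $j\ge2$. The center always has label $r$.

For $j\in\{2,\dots,d\}$, the *letter* $j$ stands for the following operation. If $*$ is on $u$ and $j$ is on $v$, apply $(r\to v)(u\to r)$ and exchange these two labels. A word, read from the standard labeling, thus defines a plan driven by $\{r,z_1\}$.

By Proposition 2.4, $r$ and $*$ are occupied after each letter, and every label keeps its state. Labels other than $*$ that do not occur in the word stay in place, and their vertices are not touched. If we record each pebble by the label of its vertex, then

$$\text{the letter $j$ acts as the transposition }\begin{cases}(r\ *)&\text{if $j$ is empty},\\ (j\ *)&\text{if $j$ is occupied.}\end{cases}\tag{3}$$

In the second case no pebble moves, and only the labels change.

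For distinct letters $s_1,\dots,s_m$, define the word $P(s_1,\dots,s_m)=P_m$ by $P_1=s_1$ and, for odd $i$,

$$P_{i+1}=P_i\;s_{i+1}s_i,\qquad P_{i+2}=P_i\;s_is_{i+1}s_{i+2}s_{i+1}s_is_{i+1}.$$

**Proposition 5.4.** *Suppose that the marked pebble starts on $r$, or that it starts on $*$ and $s_1$ is occupied. After $P_m$ it is on $*$ or on one of the $s_i$, unless it started on $r$ and all the $s_i$ are occupied.*

*Proof.* We show that, for odd $i$, one of the following holds after $P_i$:

- (a) $s_i$ is empty and the marked pebble is on $*$;
- (b) the marked pebble is on some $s_j$ with $j\le i$;
- (c) it is on $r$, it started on $r$, and $s_1,\dots,s_i$ are occupied.

For $i=1$ this follows from (3). For the induction step, write $A,B,C$ for $s_i,s_{i+1},s_{i+2}$. A pebble on $s_j$ with $j<i$ is not touched again. In the remaining cases, the table gives the label of the marked pebble after each letter of $ABCBAB$.

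| State of $A$; position | $B,C$ empty | only $B$ empty | only $C$ empty | $B,C$ occupied |
|---|---|---|---|---|
| empty; $*$ | `r * r * r *` | `r * C C C C` | `r r * B B *` | `r r r r * B` |
| occupied; $A$ | `* r * r r *` | `* r r * A A` | `* B B * A A` | `* B B * A A` |
| occupied; $r$ | `r * r * A A` | `r * C C C C` | `r r * B B *` | `r r r r r r` |

The pebble ends on $*$ only when $C$ is empty, and on $r$ only in the last entry. This completes the induction.

For even $m$, it remains to apply $BA$. In the first row, the pebble ends on $*$ or $B$. In the second, it ends on $*$. In the third, it ends on $A$ if $B$ is empty, and on $r$ otherwise. ∎

For $d\ge4$ we also need the word $K=4\,2\,3\,2\,4\,2\,3\,2$.

**Proposition 5.5.** *The word $K$ restores the standard labeling. Suppose that exactly one of the labels $2,3$ is occupied, and call it $b$. If $4$ is occupied, $K$ changes nothing. If $4$ is empty, $K$ takes the pebble on $r$ to $b$.*

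*Proof.* When all labels are occupied, the word $232$ acts as $(2\ 3)$, which commutes with $(4\ *)$. Every pebble then recovers its label under $K$. Since no pebble has moved, the labels are back in place, and their motion does not depend on the configuration.

When only $b$ is occupied among $2,3$, the word $232$ acts as $(r\ b)$. If $4$ is occupied, this commutes with $(4\ *)$, so $K$ acts trivially. If $4$ is empty, the first half of $K$ takes $r$ to $*$, and the second half takes $*$ to $b$. ∎

### 5.3 Bringing a hole to $z_2$

For $j\ge3$, let

$$M_j=(r\to z_2)(r\to z_j)(z_2\to r).$$

When $r$ is occupied, $M_j$ changes nothing unless $z_2$ is occupied and $z_j$ is empty. In that case it moves the pebble on $r$ to $z_j$, and the pebble on $z_2$ to $r$. Define

$$W_3=\begin{cases}\Phi&\text{if }d=3,\\ K\,\Phi\,K^{-1}\,P(4,5,\dots,d)&\text{if }d\ge4,\end{cases}$$

$$W_j=\Phi\;P(3,d,d-1,\dots,j+1)\qquad(4\le j\le d),$$

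where the last word is $P(3)$ for $j=d$. Each $W_j$ is driven by $\{r,z_1\}$, ends with $r$ occupied, and preserves the states of $z_2$ and $z_j$.

*Procedure B2.* After the preparation, apply the *round* $W_jM_jW_j^{-1}$ for $j=3,\dots,d$.

Call a scenario *exceptional* if it is low and $S=\{j\}$ for some $j\ge3$.

**Proposition 5.6.** *If $2\in S$, the rounds change nothing. Otherwise, their only effect on states is to empty $z_2$ and fill $z_j$, where $j=\min S$. The marked pebble ends on $z_j$ in exceptional scenarios, and on $r$ in all others. The rounds can be carried out in $O(n)$ moves in total.*

*Proof.* By Proposition 2.4, round $j$ changes nothing unless $z_2$ is occupied and $z_j$ is empty. In that case, it exchanges these two states and restores all others. Hence only round $j=\min S$ can have an effect, and only if $2\notin S$.

Let $\mathcal A$ be the configuration before this round. Let $\mathcal A'$ be obtained from it by relocating the obstacle on $z_2$ to $z_j$. Suppose that the scenario is not exceptional, so that it is high or $|S|\ge2$. We claim that the marked pebble has the same position in $\mathcal AW_j$ and $\mathcal A'W_j$, and that this position is outside $\{r,z_2,z_j\}$.

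- *If $d=3$*, the scenario is high, and $\Phi$ puts the marked pebble on $z_1$.
- *If $j\ge4$*, then $\Phi$ puts it on $*$ in a high scenario and leaves it on $r$ in a low one. The letter $3$ is occupied. In a low scenario, one of $j+1,\dots,d$ is empty. So Proposition 5.4 takes it outside $\{r,z_2,z_j\}$.
- *If $j=3$ and $d\ge4$*, we use Proposition 5.5. If $4$ is empty, the marked pebble is on $z_2$ or $z_3$ during $\Phi$, and $K^{-1}$ returns it to $r$. If $4$ is occupied, $K$ and $K^{-1}$ act trivially. Thus, after $K\Phi K^{-1}$, it is on $*$ if the scenario is high and $4$ is occupied, and on $r$ otherwise. In the latter case one of $4,\dots,d$ is empty. Again Proposition 5.4 applies.

In the last two cases, the letters of the word $P$ have the same states in $\mathcal A$ and $\mathcal A'$. So the two final positions agree, which proves the claim.

The states in $\mathcal AW_j$ and $\mathcal A'W_j$ differ only on $z_2$ and $z_j$. By the claim, $M_j$ moves only obstacles, and therefore $\mathcal AW_jM_j=\mathcal A'W_j$. The round ends in $\mathcal A'W_jW_j^{-1}=\mathcal A'$, where the marked pebble is on $r$.

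In an exceptional scenario, all letters of $P$ are occupied, so $P$ and its reverse move no pebble. The words $K^{\pm1}$, if present, also change nothing. The plan $\Phi$ leaves the marked pebble on $r$. Then $M_j$ takes it to $z_j$, which $\Phi^{-1}$ does not touch.

Finally, each $W_j$ has length $O(n)$. For $4\le j<d$, the plans $W_j$ and $W_{j+1}$ have a common prefix $Y$ that omits at most six letters of each. The factor $Y^{-1}Y$ in $W_j^{-1}W_{j+1}$ has no effect, by Proposition 2.4. Deleting these factors leaves $O(n+d)=O(n)$ moves. ∎

### 5.4 Repairing the exceptional scenarios

In an exceptional scenario, Proposition 5.2 and (2) give

$$a_1\ge1,\qquad a_j\ge c-(\kappa_1-1)\ge2 .$$

So $B_1$ has a hole, and there is a hole on $z_j'$, next to the marked pebble. These are the two holes that Repair needs. In the other scenarios, we use a spare hole to keep Repair from acting.

*Procedure B3*

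1. Apply $r\to z_2$.
2. Apply $\mathrm{Gather}(B_1;w_1,\dots,w_{\kappa_1})$ for any distinct vertices of $B_1$ with $w_{\kappa_1}=z_1$.
3. Apply $z_3\Rightarrow z_i$ for $i=1,4,5,\dots,d$, and then $\mathrm{Gather}(B_1;z_1)$.
4. For $i=3,\dots,d$, apply $\mathrm{Repair}(z_2,z_i,z_i',z_1)$ if $|B_i|\ge2$, and then $z_{i+1}\Rightarrow z_i$ if $i<d$.
5. Apply $z_2\to r$.

**Proposition 5.7.** *In Case B, a plan of length $O(nc)$ anchors.*

*Proof.* Apply Procedures B1, B2 and B3. After Step 1 of B3, $r$ is empty and $z_2$ is occupied. After Step 2, $z_1$ is empty exactly in the high scenarios. If $|S|\ge2$, one of $z_3,\dots,z_d$ is empty. So after Step 3 we are in one of three situations.

- (i) The scenario is high or $|S|\ge2$. The marked pebble is on $z_2$, and $z_3$ is empty.
- (ii) The scenario is low and $S=\{2\}$. The marked pebble is on $z_2$, and $B_3,\dots,B_d$ are full.
- (iii) The scenario is exceptional. The marked pebble is on $z_j$, the vertices $z_1$ and $z_j'$ are empty, and $B_i$ is full for all $i\ge3$ other than $j$.

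In (i), $z_i$ is empty when iteration $i$ of Step 4 begins. Repair therefore changes nothing, and the jump empties $z_{i+1}$. In (ii), Step 4 changes nothing. In (iii), nothing changes before iteration $j$. Then Repair brings the marked pebble to $z_2$ and empties $z_j$, and the rest proceeds as in (i).

After Step 5, the marked pebble is surely on $r$ and $z_2$ is surely empty. Since $\sum|B_i|<n$ and $\kappa_i<c$, we have used $O(nc)$ moves. Proposition 3.3(2) completes the plan. ∎

### 5.5 The characterization

**Theorem 5.8.** *Let $G$ be a connected graph with $n\ge3$ vertices, let $r\ne t$, and let $c\le h\le n-1$.*

1. *If $G$ is not a spider with center $r$, a blind plan exists.*
2. *If $G$ is a spider with center $r$, a blind plan exists if and only if $h\ge\sigma+2$.*

*Whenever a blind plan exists, there is one of length at most $L(G)+O(nc)$. This is $O(nc)$ on trees and $O(n^3)$ on all graphs.*

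*Proof.* Propositions 4.1, 5.1 and 5.7 give anchoring plans of length $O(nc)$, and Proposition 2.3 extends them to blind plans. Proposition 4.2 covers the remaining case. The bounds on $L(G)$ are those of Section 2.2. ∎

**Remark 5.9.** The order $nc$ cannot be improved on trees, even with full observation. Nakamigawa and Sakuma (2025) already noted that a linear number of moves does not always suffice. For $c\ge3$, take a path of length $c-1$ from $r$ to $t$, and extend it beyond $t$ by $m\ge2c$ vertices. Attach a leaf to $t$ and to each later internal vertex. This tree has parameter $c$ and $n=c+2m$ vertices.

Put $c$ holes on the vertices farthest from $r$. When the marked pebble first reaches $t$, there are $c-1$ holes behind it, and each has traveled at least $m/2$ edges. This takes $\Omega(nc)$ moves.

## 6. Blind pebble motion with several marked pebbles

Suppose now that there are $k$ distinguishable marked pebbles, each with a known start and target. A parity obstruction appears. It resembles the one in Wilson's (1974) one-hole puzzles, but it persists with many holes.

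**Proposition 6.1.** *Let $G$ be bipartite, and let $Z$ be a subset of one color class with $|Z|\ge2$. Suppose that the marked pebbles fill $V\setminus Z$, and that one obstacle stands on an unknown vertex of $Z$. If the vertices that are not targets meet both color classes, no single plan solves all $|Z|$ instances.*

*Proof.* Put symbols $1,\dots,k$ on the starts of the marked pebbles, and a symbol $X_z$ on each $z\in Z$. Numbered symbols are occupied in every run. The symbol $X_z$ is occupied only in the run where the obstacle starts on $z$. In that run, give the number $0$ to both the obstacle and $X_z$. Let $\pi_z$ be the permutation of $\{0,\dots,k\}$ that sends each pebble to the symbol on its vertex.

A move toward a numbered symbol is blocked. For a move from a numbered symbol toward $X_z$, exchange the two symbols. This multiplies $\pi_z$ by a transposition and leaves the other permutations unchanged. As long as only these moves occur, $\pi_z$ is even exactly when $X_z$ lies in the color class of $Z$.

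Suppose that there is a first move between two symbols $X_z$ and $X_{z'}$. They are adjacent, so $\pi_z\ne\pi_{z'}$. After the move, the two runs have the same occupied vertices. At least two pebbles, and hence some marked pebble, are placed differently in them. As in Observation 2.2, the plan fails.

So a successful plan has no such move. At its end the targets are occupied in all runs, and therefore carry the numbered symbols. All the $\pi_z$ then coincide. Hence the symbols $X_z$, which lie exactly on the vertices that are not targets, are in one color class. This contradicts the hypothesis. ∎

If $G$ is not a cycle and $|Z|>c$, each of these instances is solvable on its own. Taking for $Z$ the larger color class gives examples with at least $n/2-1$ holes, on large grids and on all trees with $c\le n/2-1$.

## 7. Conclusion

Under the classical assumption of at least $c$ holes, one marked pebble with a known start can be routed without observing the obstacles. The cost is $O(nc)$ moves beyond the fully observed worst case. The only exception is a start at the center of a spider, where the condition $h\ge\sigma+2$ must be added.

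Three questions remain open. The first concerns spiders with an exactly known number $h$ of holes, where Proposition 4.1 and Remark 4.3 leave the range $c\le h\le\min\{\sigma+1,\lambda_1+\lambda_2-2\}$. The second is to decide which pairs $r,t$ admit a blind plan when $h<c$. The third is to characterize the solvable instances with several marked pebbles.
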